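\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ro}{\mathcal{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Vh}{\mathbb{V}_h}
\newcommand{\eh}{\varepsilon_h}
\allowdisplaybreaks

\title{Sharp temporal error estimates for the stochastic parabolic optimal control problem with almost sure pointwise state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the tracking problem for the heat equation in dimension $d\le3$ with distributed adapted control and additive scalar noise. The state must stay between two constants at every time and place, either almost surely or with probability at least $1-p$. The noise coefficient and the initial value are smooth deterministic functions of space, and the initial value is strictly feasible. The problem is discretized by the implicit Euler method and finite elements, with the constraint imposed on the one-step prediction of the discrete state. For the almost sure constraint, the strong error of the control and the state is $O(\tau^{1/4}+\eh^{1/2})$, and the error of the optimal cost is $O(\tau^{1/2}+\eh)$. Here $\eh=h^2$ for multilinear elements on uniform grids of a cube, and $\eh=h|\ln h|$ for linear elements on quasi-uniform meshes of a smooth convex domain. The temporal orders of the control and the cost are exact in every such problem whose constraint is binding and whose noise coefficient has no interior zero. For the nonconvex joint chance constraint, the cost estimate holds with $\tau|\ln\tau|$ in place of $\tau$, uniformly in $p$. The proofs use no Lagrange multiplier.
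\end{abstract}

\noindent\textbf{Keywords:} Stochastic parabolic optimal control, almost sure state constraint, joint chance constraint, finite element method, sharp a priori error estimate

\noindent\textbf{MSC Classification:} 49M25, 60H35, 65M60, 93E20

\section{Introduction}

Fix $T>0$ and a real Brownian motion $W$ with augmented natural filtration $\mathbb F=\{\F_t\}$. Let $\D\subset\R^d$, $d\le3$, be the unit cube or a bounded convex domain with smooth boundary. Write $A=-\Delta$ for the Dirichlet Laplacian in $H=L^2(\D)$, and $L^2_{\mathbb F}$ for the progressively measurable processes in $L^2(\Omega\times(0,T);H)$. Given $\alpha>0$, we consider the stochastic optimal control problem (SOCP)
\begin{equation}\label{object}
V(p)=\inf_{U\in L^2_{\mathbb F}}\ \frac12\int_0^T\E\left[\|X(t)-X_d(t)\|^2+\alpha\|U(t)\|^2\right]dt
\end{equation}
subject to
\begin{equation}\label{state}
dX(t)=[\Delta X(t)+U(t)]dt+\sigma\,dW(t),\qquad X(0)=X_0,
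\end{equation}
and
\begin{equation}\label{constraint}
\Pp\big(X(t)\in K\text{ for all }t\in[0,T]\big)\ge1-p,\qquad K=\{v\in H: a\le v\le b\text{ a.e.}\}.
\end{equation}
Here $-\infty\le a<0<b<\infty$ and $p\in[0,1)$. The case $p=0$ is the almost sure constraint, and $p>0$ gives a joint chance constraint. Throughout the paper we assume that
\begin{equation}\label{data}
X_0,\sigma\in D(A^2)\text{ are deterministic},\qquad a<X_0<b\text{ on }\overline\D,\qquad X_d\in L^2_{\mathbb F}.
\end{equation}

The discretization of stochastic parabolic control problems without state constraints is studied in \cite{DP,PW1,PW2}. Wang, Shen and Liu \cite{WSL} added a bound on $\int_0^T\int_\D\E[X]\,dx\,dt$ and obtained the order $\tau+h^2$ at the grid times. They proposed pointwise constraints on $\E[X]$ as the next step. With additive noise, the cost and the state equation split into a mean part and a centered part. A constraint on $\E[X]$ therefore acts only on a deterministic problem, of the kind treated in \cite{DH,GH,CV}, and does not restrict the fluctuations of the state. To keep the state itself within bounds one needs \eqref{constraint}.

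This constraint behaves quite differently. Already in finite dimensions, the optimal feedback blows up at the boundary of the admissible set; see Lasry and Lions \cite{LL} and the recent papers \cite{DE,LT}. For $p>0$ the feasible set is in general not convex; see \cite{Sch} for discrete-time systems. Rates for piecewise constant policies without state constraints are proved in \cite{Kr,JPR}, where the controls range over a compact set. We are not aware of an earlier convergence rate for a controlled stochastic PDE under \eqref{constraint}.

Our starting point is a feature of the scheme in \cite{WSL}: between two grid times, the discrete state is defined as the conditional expectation of its next value. The next value itself has a Gaussian component and cannot be confined to a bounded set, but its conditional expectation can. We impose \eqref{constraint} on this predicted state. Let $\eh=h^2$ for multilinear elements on a uniform grid of the cube. Let $\eh=h|\ln h|$ for linear elements on quasi-uniform meshes of a smooth convex domain, in which case we also require $a>-\infty$. For small $h$ and $\tau$, without any relation between them, we prove the following.
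\begin{itemize}
\item For $p=0$, the control and the state converge in $L^2_{\mathbb F}$ with order $\tau^{1/4}+\eh^{1/2}$, and the optimal cost with order $\tau^{1/2}+\eh$ (Theorems \ref{thm:value} and \ref{thm:control}).
\item For all $p\in[0,1)$, the optimal cost converges with order $(\tau|\ln\tau|)^{1/2}+\eh$, uniformly in $p$. Nearly optimal discrete controls yield nearly optimal controls that satisfy \eqref{constraint} exactly (Theorem \ref{thm:value}).
\item Let $p=0$, let $\sigma$ have no zero in $\D$, and let the constraint be binding, which is automatic for deterministic $X_d$. Then every control that is piecewise constant on the time grid has error at least $c\tau^{1/4}$. Moreover, the true optimal cost exceeds the discrete one by at least $c\tau^{1/2}-C\eh$ (Theorem \ref{thm:lower}).
\end{itemize}

We compare the continuous and discrete problems directly, through averaging maps that almost preserve the bounds and the cost. Averaging combined with convexity is also the idea behind Krylov's method \cite{Kr}. The main new tool is Lemma \ref{lem:occ}, which bounds the time spent near the obstacle by the second differences of the drift part of the state. It shows that a constraint which holds at the grid times can be enforced at all times, essentially without extra energy, once the bounds are moved by $C\sqrt\tau$. The same lemma gives the lower bounds. A boundary shift of this size is classical for uncontrolled, discretely monitored diffusions \cite{BGK,GM}, and the exponent $1/4$ is known from the discrete hedging of digital options \cite{GT}.

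Section 2 reformulates the problem and constructs the averaging maps in space. Section 3 introduces the fully discrete problem and proves the error estimates. Section 4 contains the lower bounds, and Section 5 concludes.

\section{Reduced problem and space discretization}

The norm and inner product of $H$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For real or $H$-valued processes we write $[u,v]=\E\int_0^T(u,v)\,dt$ and $\|u\|_T^2=[u,u]$. The subscript $\R$ indicates a time integral over the whole line. Unless stated otherwise, time derivatives $\dot z$ are extended by zero outside $(0,T)$. The constants $C,c>0$ do not depend on $h$, $\tau$ or $p$. Set
\[
|v|_K=\operatorname*{ess\,sup}_{\D}\max\{v/a,\,v/b\},
\]
where $v/a=0$ if $a=-\infty$. This functional is sublinear, $|v|_K\le C\|v\|_{L^\infty}$, and $K=\{v:|v|_K\le1\}$. The heat semigroup $S_\kappa=e^{-\kappa A}$ satisfies $|S_\kappa v|_K\le|v|_K$ and
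\begin{equation}\label{smooth}
\|A^\nu S_\kappa(v+e)\|^2\le\|A^\nu v\|^2+\tfrac12\kappa^{-2\nu}\|e\|^2,\qquad \nu\in\{\tfrac12,1\},\ v\in D(A^\nu),\ e\in H.
\end{equation}
Indeed, for an eigenvalue $\lambda$ and real $v,e$ we have $\exp(-2\kappa\lambda)(v+e)^2\le v^2+e^2/(\exp(2\kappa\lambda)-1)$, and $\exp(2\kappa\lambda)-1\ge2(\kappa\lambda)^{2\nu}$.

Let $\Z$ be the space of adapted $z\in L^2(\Omega;H^1(0,T;H)\cap L^2(0,T;D(A)))$ with $z(0)=0$. By parabolic regularity, the solutions of \eqref{state} are exactly the pairs
\begin{equation}\label{param}
X=X_0+\sigma W+z,\qquad U=\dot z+Az+F,\qquad z\in\Z,
\end{equation}
where $F=A(X_0+\sigma W)$. Since $F$ is a martingale, $[\dot z,F]=\E(z(T),F(T))$. The cost in \eqref{object} is therefore $J(z)=\frac\alpha2\En(z)+\Phi(z)$, with
\begin{align*}
\En(z)&=\|\dot z+Az\|_T^2=\|\dot z\|_T^2+\|Az\|_T^2+\E\|A^{1/2}z(T)\|^2,\\
\Phi(z)&=\tfrac12\|X_0+\sigma W+z-X_d\|_T^2+\tfrac\alpha2\|F\|_T^2+\alpha[z,AF]+\alpha\E(z(T),F(T)).
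\end{align*}
We have $\En\le C(1+J)$. The functional $\Phi$ requires no spatial regularity of $z$. It is Lipschitz on bounded sets for the norm
\[
|z|_*=\|z\|_T+\big(\E\|A^{-1}z(T)\|^2\big)^{1/2}\le C\|\dot z\|_T .
\]
We call $z\in\Z$ \emph{$\theta$-feasible} if $\Pp(\sup_t|X(t)|_K\le1+\theta)\ge1-p$, and \emph{feasible} if this holds with $\theta=0$.

Let $\tau=T/N$ and $t_n=n\tau$, and let $\Pi_\tau$ take the mean value on each interval $(t_n,t_{n+1})$. A \emph{grid process} is a square integrable sequence $y^0=0,y^1,\dots,y^N$ in which $y^{n+1}$ is $\F_{t_n}$-measurable. We identify it with its piecewise linear interpolant, which is adapted. For a continuous adapted $z$ with $z(0)=0$, let $L_\tau z$ be the grid process with $(L_\tau z)^{n+1}=z(t_n)$. If $z$ is absolutely continuous, then $L_\tau z$ has derivative $(\Pi_\tau\dot z)(\cdot-\tau)$ on $(0,T)$, and $\|L_\tau z-z\|_T\le C\tau\|\dot z\|_T$.

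The first lemma is a clipped version of L\'evy's construction of Brownian motion.

\begin{lemma}\label{lem:clip}
For $\tau\le1/2$ there is an adapted, absolutely continuous real process $r_\tau$ with $r_\tau(0)=0$ such that
\[
\|\dot r_\tau\|_T\le C\tau,\qquad \sup_{[0,T]}|W-L_\tau W+r_\tau|\le C(\tau|\ln\tau|)^{1/2}\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
Let $\tau_k=2^{-k}\tau$ and $Y_k=L_{\tau_{k+1}}W-L_{\tau_k}W$, so that $W-L_\tau W=\sum_{k\ge0}Y_k$. The variables $Y_k(t)$ and $\dot Y_k(t)$ are centered Gaussian, with variances at most $8\tau_k$ and $C/\tau_k$. Let $Y_k+r_k$ be the truncation of $Y_k$ at $\pm\theta_k$, where $\theta_k=10(\tau_k|\ln\tau_k|)^{1/2}$. Then
\[
\E|\dot r_k(t)|^2\le C\tau_k^{-1}\,\Pp(|Y_k(t)|>\theta_k)^{1/2}\le C\tau_k^2 .
\]
The process $r_\tau=\sum_kr_k$ has both properties.
\end{proof}

Choose one small step $\tau_0$ and put $\overline W=L_{\tau_0}W-r_{\tau_0}$. Then $W-\overline W$ is uniformly bounded and $\overline W$ has a square integrable derivative. Since $|X_0|_K<1$, we can fix $\tau_0$ and $\delta>0$ such that
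\begin{equation}\label{slater}
|X_0+\sigma(W-\overline W)(t)|_K\le1-2\delta\quad\text{for all }t,\text{ a.s.}
\end{equation}
Thus $z^\circ=-\sigma\overline W$ is feasible and $V(p)\le C$. For $p=0$ the feasible set is closed and convex, so the SOCP has a unique solution.

We consider two families of finite element spaces $\Vh\subset H^1_0(\D)$.
\begin{itemize}
\item[(M1)] $\D$ is convex with smooth boundary and $a>-\infty$. The space $\Vh$ consists of the continuous piecewise linear functions on a quasi-uniform triangulation of an inscribed polytope $\D_h$, with boundary vertices on $\partial\D$, that vanish outside $\D_h$. We set $\eh=h|\ln h|$.
\item[(M2)] $\D=(0,1)^d$, and $\Vh$ consists of the continuous piecewise multilinear functions on the uniform grid of width $h\le1/2$ that vanish on $\partial\D$. We set $\eh=h^2$.
\end{itemize}
Let $A_h=-\Delta_h$ be the discrete Laplacian, $\Pi_h$ the $L^2$-projection and $R_h$ the Ritz projection. Then $A_hR_h=\Pi_hA$, and the following estimates are standard \cite{Th}:
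\begin{equation}\label{fem}
\|v-R_hv\|\le Ch^2\|Av\|,\quad \|v-R_hv\|_{L^\infty}\le Ch^{1/2}\|Av\|,\quad \|v_h\|_{L^\infty}\le C\|A_hv_h\|.
\end{equation}
In case (M1) we also have
\begin{equation}\label{maxnorm}
\|v-R_hv\|_{L^\infty}\le Ch^2|\ln h|^2\|Av\|_{L^\infty}.
\end{equation}
This is elementary for $d=1$. For $d\ge2$ it follows from the quasi-optimality of $R_h$ in $L^\infty(\D_h)$ up to a factor $C|\ln h|$ \cite{SW}, together with $\|v\|_{W^{2,q}}\le Cq\|Av\|_{L^q}$ for $q=|\ln h|$. On $\D\setminus\D_h$ one uses $|v|\le Ch^2\|\nabla v\|_{L^\infty}$.

\begin{lemma}\label{lem:space}
There are linear maps $P_h:H\to\Vh$ and $Q_h:\Vh\to D(A)$ such that, for $\nu\in\{0,\frac12,1\}$,
\begin{subequations}
\begin{align}
\|A_h^\nu P_hv\|&\le(1+C\eh)\|A^\nu v\|, & \|A^\nu Q_hv_h\|&\le(1+C\eh)\|A_h^\nu v_h\|,\label{Ta}\\
|P_hv|_K&\le(1+C\eh)|v|_K, & |Q_hv_h|_K&\le|v_h|_K,\label{Tb}\\
\|P_hv-v\|&\le C\eh\|Av\|, & \|Q_hv_h-v_h\|&\le C\eh\|A_hv_h\|,\label{Tc}\\
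\|A^{-1}(P_hv-v)\|&\le C\eh\|v\|, & \|A^{-1}(Q_hv_h-v_h)\|&\le C\eh\|v_h\|,\label{Td}\\
\|A_hP_hv-Av\|&\le C\eh\|A^2v\|, & \|AQ_hR_hv-Av\|&\le C\eh\|A^2v\|.\label{Te}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The case $\nu=1/2$ follows from $\nu=0,1$ by interpolation. Every $v_h\in\Vh$ equals $R_hv$ with $v=A^{-1}A_hv_h$, and then
\begin{equation}\label{lift}
\|Av\|=\|A_hv_h\|,\qquad\|v-v_h\|\le Ch^2\|A_hv_h\|.
\end{equation}

\textbf{Case (M1).} Put $S=S_{\eh}$, $P_h=R_hS$ and $Q_h=S$. The operator $AS$ has norm at most $C/\eh$ in $L^2$ and in $L^\infty$. By \eqref{fem} and \eqref{maxnorm}, $P_h-S$ has norm at most $C\eh$ in both spaces. Moreover, $A_hP_h=\Pi_hSA$ and $\|Sv-v\|\le\eh\|Av\|$. Since $a$ is finite, $\|v\|_{L^\infty}\le C|v|_K$. These facts and \eqref{fem} give the left column. The right column follows from \eqref{lift} and $\|AS(R_hv-v)\|\le Ch^2\eh^{-1}\|Av\|$.

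\textbf{Case (M2).} Extend all functions oddly and $2$-periodically in each variable. Let $B_h$ be the convolution with $\prod_i\varphi(x_i)$, where $\varphi(x)=h^{-1}(1-|x|/h)_+$, and let $I_h$ be nodal interpolation. Put $P_h=I_hB_h$ and $Q_h=B_h$. On $(0,1)$, each factor of $B_h$ has the kernel $\varphi(x-y)-\varphi(x+y)-\varphi(2-x-y)$. This kernel is nonnegative with mass at most one, which gives \eqref{Tb}. The bound $\|B_hv-v\|\le Ch^2\|Av\|$, the interpolation estimate and \eqref{lift} give \eqref{Tc}. In terms of the nodal basis, $P_hv=h^{-d}\sum_j(v,\phi_j)\phi_j$. So $P_h$ and $B_h$ are self-adjoint in $H$, and \eqref{Td} follows by duality.

For the remaining bounds we use the orthonormal functions $e_\xi=\exp(i\xi\cdot x/h)$, $\xi\in\pi h\mathbb Z^d$, on the torus with normalized measure. Let $\xi'$ run over the class $\xi+2\pi\mathbb Z^d$, and set
\[
q_i=4\sin^2\frac{\xi_i}2,\quad m_i=1-\frac{q_i}6,\quad m=\prod_im_i,\quad\beta(\xi)=\prod_i\frac{q_i}{\xi_i^2},\quad\lambda_h=h^{-2}\sum_i\frac{q_i}{m_i},
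\]
with $q_i/\xi_i^2=1$ at $\xi_i=0$. Then
\[
B_he_\xi=\beta(\xi)e_\xi,\quad I_he_\xi=\sum_{\xi'}\beta(\xi')e_{\xi'},\quad\sum_{\xi'}\beta(\xi')^2=m,\quad A_hI_he_\xi=\lambda_hI_he_\xi .
\]
Different classes are orthogonal, and within a class
\[
|\xi'|^2\beta(\xi')\le\sum_iq_i\le h^2\lambda_h\le|\xi'|^2/m .
\]
The first two inequalities give $\|AB_hI_he_\xi\|^2\le\lambda_h^2m=\|A_hI_he_\xi\|^2$. For $v=\sum c_{\xi'}e_{\xi'}$ we have $P_hv=(\sum c_{\xi'}\beta(\xi'))I_he_\xi$. Hence $\|P_hv\|\le m\|v\|$ and $\|A_hP_hv\|\le m\lambda_h\|v\|\le\|Av\|$. This proves \eqref{Ta}.

For the frequencies $|\xi|\ge1$, \eqref{Te} follows from \eqref{Ta} and $\|Av\|\le h^2\|A^2v\|$. The frequencies $0<|\xi|<1$ lie in different classes. For them, $\beta(\xi)$, $m$ and $h^2\lambda_h/|\xi|^2$ are $1+O(|\xi|^2)$, and $\sum_{\xi'\ne\xi}\beta(\xi')^2=O(|\xi|^4)$. We insert these expansions and $|\xi'|^2\beta(\xi')\le h^2\lambda_h$ into
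\[
A_hP_he_\xi=\lambda_h\beta(\xi)I_he_\xi,\qquad AQ_hR_he_\xi=\frac{|\xi|^2\beta(\xi)}{h^4\lambda_hm}\sum_{\xi'}|\xi'|^2\beta(\xi')^2e_{\xi'} .
\]
Both functions then differ from $Ae_\xi$ by $O(h^{-2}|\xi|^4)$, which is \eqref{Te}.
\end{proof}

\section{Space-time discretization and error estimates}

We first state the discrete SOCP. We then show how to pass from a constraint at the grid times to a constraint at all times, and finally deduce the error estimates. From now on $h$ and $\tau$ are sufficiently small, depending only on the data and the mesh family.

\subsection{Space-time discretization}

For square integrable, $\F_{t_n}$-measurable controls $U^n$ with values in $\Vh$, let
\begin{equation}\label{scheme}
X^{n+1}-X^n=\tau[\Delta_hX^{n+1}+U^n]+R_h\sigma\,(W(t_{n+1})-W(t_n)),\qquad X^0=R_hX_0 .
\end{equation}
On $(t_n,t_{n+1})$ put $U_{h\tau}=U^n$ and $X_{h\tau}=\widehat X^{n+1}:=\E[X^{n+1}|\F_{t_n}]$. The discrete SOCP is
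\begin{equation}\label{discrete}
V_{h\tau}(p)=\inf\Big\{\tfrac12\|X_{h\tau}-X_d\|_T^2+\tfrac\alpha2\|U_{h\tau}\|_T^2:\ \Pp\big(\widehat X^n\in K,\ 1\le n\le N\big)\ge1-p\Big\}.
\end{equation}
The time stepping and the predicted state are those of \cite{WSL}. We project the data with $R_h$ instead of $\Pi_h$, and we leave $X_d$ undiscretized.

Let $\sigma_{h\tau}=(I+\tau A_h)^{-1}R_h\sigma$. The solutions of \eqref{scheme} correspond to the $\Vh$-valued grid processes $z$ through
\[
\widehat X^{n+1}=R_hX_0+\sigma_{h\tau}W(t_n)+z^{n+1},\qquad U^n=\tau^{-1}(z^{n+1}-z^n)+A_h\widehat X^{n+1}.
\]
We write $J_{h\tau}(z)$ for the cost, and define $\theta$-feasibility with $\max_n|\widehat X^n|_K$ in place of $\sup_t|X(t)|_K$. The discrete energy is
\begin{align*}
\En_{h\tau}(z)&=\tau\sum_{n=1}^N\E\|\tau^{-1}(z^n-z^{n-1})+A_hz^n\|^2\\
&=\|\dot z\|_T^2+\tau\|A_h^{1/2}\dot z\|_T^2+\tau\sum_{n=1}^N\E\|A_hz^n\|^2+\E\|A_h^{1/2}z^N\|^2 .
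\end{align*}
For $D(A)$-valued grid processes, $\En_\tau$ denotes the same expression with $A$ in place of $A_h$. By \eqref{Ta} and convexity,
\begin{equation}\label{energy}
\En_{h\tau}(P_hy)\le(1+C\eh)\En_\tau(y),\qquad\En(Q_hz)\le\En_\tau(Q_hz)\le(1+C\eh)\En_{h\tau}(z).
\end{equation}
We have $A_h(R_h\sigma-\sigma_{h\tau})=\tau A_h(I+\tau A_h)^{-1}\Pi_hA\sigma$ and $\|\Pi_hA\sigma-R_hA\sigma\|\le Ch^2$. Therefore
\begin{equation}\label{dataerr}
\|A_hR_hX_0-AX_0\|+\|A_hR_h\sigma-A\sigma\|+\|A_h(\sigma_{h\tau}-R_h\sigma)\|\le C(\tau+h^2).
\end{equation}
In particular $\En_{h\tau}\le C(1+J_{h\tau})$. We shall correct small errors in the noise coefficient by adding multiples of $\overline W$. Their effect on the cost is controlled by
\begin{equation}\label{corr}
\En(v\overline W)+\En(vL_\tau\overline W)\le C\|Av\|^2,\qquad\En_{h\tau}(v_hL_\tau\overline W)\le C\|A_hv_h\|^2 .
\end{equation}
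Finally, let $\E_\tau X_d(t)=\E[X_d(t)|\F_{t_n}]$ on $(t_n,t_{n+1})$, and set
\[
\eta_\tau=\tau^{2/3}+\tau^{1/2}\|X_d-\E_\tau X_d\|_T .
\]
Mean square continuous processes are dense in $L^2_{\mathbb F}$, so $\eta_\tau=o(\tau^{1/2})$.

\begin{lemma}\label{lem:basic}
(i) Let $0\le\theta\le\delta$, and let $z$ be $\theta$-feasible for the continuous or the discrete problem. Then $(1-\theta/\delta)z+(\theta/\delta)z^\circ$ is feasible, and its cost exceeds that of $z$ by at most $C\theta$. In the discrete case $z^\circ$ stands for $-\sigma_{h\tau}L_\tau\overline W$.

(ii) If $\En_{h\tau}(z)\le B$, then $|J_{h\tau}(z)-\frac\alpha2\En_{h\tau}(z)-\Phi(z)|\le C_B(h^2+\eta_\tau)$.
\end{lemma}

\begin{proof}
(i) By \eqref{slater}, \eqref{fem} and \eqref{dataerr}, the constrained state of $z^\circ$ satisfies $|\cdot|_K\le1-\delta$ in both cases. Its cost is bounded by \eqref{corr}. The claim follows from the convexity of $|\cdot|_K$ and of the nonnegative cost.

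(ii) On $(t_n,t_{n+1})$ we may replace $X_{h\tau}$ by $X_0+\sigma W(t_n)+z(t)$, and $U^n$ by $\dot z+A_hz^{n+1}+F(t_n)$. This changes the cost by $O(\tau+h^2)$. The increment $\sigma(W(t)-W(t_n))$ has norm $O(\tau^{1/2})$ and is orthogonal to all $\F_{t_n}$-measurable variables. Adding it to the state therefore changes the tracking term by $O(\eta_\tau)$.

Now expand the control term. We have $\tau\sum_n\E\|F(t_n)\|^2=\|F\|_T^2+O(\tau)$, and the martingale property gives $\sum_n\E(z^{n+1}-z^n,F(t_n))=\E(z(T),F(T))$. The identity $(A_hv_h,F)=(v_h,AF)+(A_hv_h,F-R_hF)$ shows that the remaining cross term is $[z,AF]+O(\tau+h^2)$.
\end{proof}

\subsection{From the grid times to all times}

We begin with real processes. Extend a grid process by $y^n=0$ for $n<0$ and $y^n=y^N$ for $n>N$. For $t<0$ set $W(t)=0$ and $\F_t=\F_0$. The \emph{roughness} of $y$ is
\[
\Ro(y)=\tau^{-1}\sum_{n\in\mathbb Z}\E|y^{n+1}-2y^n+y^{n-1}|^2=\|\dot y-\dot y(\cdot-\tau)\|_\R^2 .
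\]
A path near the obstacle can be pushed across it by the next Brownian increment, unless its slope changes or it is already moving away quickly. The next lemma charges both possibilities to the roughness.

\begin{lemma}\label{lem:occ}
Let $s\ne0$ and $b'\ge0$, and let $y$ be a real grid process such that $g_n:=b'-sW(t_n)-y^{n+1}\ge0$ a.s. for $0\le n<N$. Then for every $\Lambda\ge1$,
\[
s^2\sum_{n=0}^{N-1}\E\exp\Big(-\frac{g_n}{\Lambda|s|\sqrt\tau}\Big)\le C_\Lambda\big(\Ro(y)+s^2N^{-3}\big),
\]
where $C_\Lambda$ depends only on $\Lambda$.
\end{lemma}

\begin{proof}
By scaling and symmetry we may take $s=\tau=1$. Write $\Ro=\Ro(y)$ and $O_k=\sum_{n=0}^{N-1}\E\exp(-g_n/\sqrt k)$. Fix an integer $k$ with $1\le k\le N/2$, and put
\[
G_n=\frac{g_n}{\sqrt k},\quad v_n=\frac{y^{n+1-k}-y^{n+1}}{\sqrt k},\quad w_n=v_n-v_{n-k},\quad\xi_n=\frac{W(n-k)-W(n)}{\sqrt k}.
\]
For all integers $n<N$, the variables $G_n$ and $v_n$ are $\F_n$-measurable, and
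\begin{equation}\label{rec}
0\le G_n=G_{n-k}+v_{n-k}+w_n+\xi_n .
\end{equation}
The variable $\xi_n$ is centered Gaussian and independent of $\F_{n-k}$. Its variance is at most one, and equals one if $n\ge k$. A second difference with step $k$ is the convolution of the second differences with step one and a nonnegative kernel of mass $k^2$. Hence
\begin{equation}\label{wsum}
\sum_{n\in\mathbb Z}\E w_n^2\le k^3\Ro .
\end{equation}

\textbf{Step 1.} Paths that move away quickly. Let $\Psi(G,v)=\min\{(v-1)_+,1\}\,e^{-G_+/2}$ and $\psi_n=(\E\Psi(G_n,v_n)^2)^{1/2}$. We have $|\Psi(G+w,v+w)-\Psi(G,v)|\le2|w|$. For fixed $G\ge0$ and $v$,
\[
\E\Psi(G+v+\xi_n,v)^2\le\Psi(G,v)^2\,\E e^{-1-\xi_n}\le e^{-1/2}\Psi(G,v)^2,
\]
because $\Psi$ vanishes for $v\le1$. By \eqref{rec} and independence, $\psi_n\le e^{-1/4}\psi_{n-k}+2(\E w_n^2)^{1/2}$ for $n<N$. Since $\psi_n=0$ for $n<0$, \eqref{wsum} gives $\sum_{n<N}\psi_n^2\le Ck^3\Ro$. For any $L>0$,
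\[
\Pp(G_n\le L,\ v_n>2)\le e^L\psi_n^2 .
\]

\textbf{Step 2.} The other paths. Let $0\le n<N-k$. If $G_n\le L$, $v_n\le2$ and $\xi_{n+k}\le-L-3$, then \eqref{rec} forces $w_{n+k}\ge1$. By independence,
\[
\Pp(G_n\le L,\ v_n\le2)\le C_L\,\E w_{n+k}^2 .
\]
For $G\ge0$ we have $e^{-G}\le\mathbf 1_{\{G\le L\}}+e^{-L/2}e^{-G/2}$. Together with Step 1, this yields
\begin{equation}\label{inner}
\sum_{n=0}^{N-k-1}\E e^{-G_n}\le C_Lk^3\Ro+e^{-L/2}O_{4k}.
\end{equation}

\textbf{Step 3.} The last block. Let $N-k\le n<N$. Since $G_n=G_{n-k}+v_n+\xi_n\ge0$,
\[
\E e^{-G_n}\le\Pp(|v_n|>1)+e^{3/2}\,\E e^{-G_{n-k}} .
\]
Here $0\le n-k<N-k$. Also $v_{n+2k}=0$, so $v_n=-w_{n+k}-w_{n+2k}$. From \eqref{wsum} and \eqref{inner} we obtain
\[
O_k\le C_Lk^3\Ro+6e^{-L/2}O_{4k}.
\]
Choose $L$ with $6e^{-L/2}=4^{-4}$. Iterate this inequality until the index exceeds $N/2$, and then use the trivial bound $O_j\le N$. The result is $O_k\le Ck^3\Ro+16k^4N^{-3}$, which also holds for $k>N/2$. Taking $k=\lceil\Lambda^2\rceil$ proves the lemma.
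\end{proof}

\begin{theorem}\label{thm:scalar}
Let $s\in\R$, let $I$ be a closed interval containing $0$, and let $y$ be a real grid process with $sW(t_n)+y^{n+1}\in I$ a.s. for $0\le n<N$. Then there is an adapted, absolutely continuous process $\tilde y$ with $\tilde y(0)=0$ such that
\begin{gather*}
\sup_{t\in[0,T]}\operatorname{dist}\big(sW(t)+\tilde y(t),I\big)\le C|s|\sqrt\tau\quad\text{a.s.},\\
\|\dot{\tilde y}\|_T^2\le\|\dot y\|_T^2+s^2N^{-3},\qquad\|\tilde y-y\|_T\le C\tau\big(\|\dot y\|_T+|s|\big).
\end{gather*}
The constant $C$ is absolute.
\end{theorem}

\begin{proof}
For $s=0$ take $\tilde y=y$. Let $s\ne0$, and write $\ell=|s|\sqrt\tau$, $\Ro=\Ro(y)$ and $x_n=sW(t_n)+y^{n+1}$. Note that $x_n=0\in I$ for $n<0$.

\textbf{Step 1.} Averaging gains energy. Put $\bar y(t)=\frac12(y(t)+y(t-\tau))$ for all $t\in\R$. Then
\begin{equation}\label{gain}
\|\dot{\bar y}\|_\R^2=\|\dot y\|_T^2-\tfrac14\Ro,\qquad\|\dot{\bar y}-\dot{\bar y}(\cdot-\tau)\|_\R^2\le\Ro .
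\end{equation}
On $[0,T]$, $\bar y$ is a grid process of step $\tau/2$. The values $\bar x_j=sW(j\tau/2)+\bar y((j+1)\tau/2)$, $0\le j<2N$, satisfy
\[
\bar x_{2n}=\tfrac14(x_{n-2}+2x_{n-1}+x_n)+\zeta_{2n},\qquad\bar x_{2n+1}=\tfrac12(x_{n-1}+x_n)+\zeta_{2n+1},
\]
where
\[
\zeta_{2n}=\tfrac s4\big(3W(t_n)-2W(t_{n-1})-W(t_{n-2})\big),\quad\zeta_{2n+1}=\tfrac s2\big(2W(t_n+\tfrac\tau2)-W(t_n)-W(t_{n-1})\big).
\]
Let $i(j)$ be the smallest nonnegative index $i$ for which $x_i$ occurs in the formula for $\bar x_j$. Its weight is at least $1/4$. The variable $\zeta_j$ is centered Gaussian, has variance at most $\ell^2$, and is independent of $\F_{t_{i(j)}}$.

\textbf{Step 2.} The gain pays for a projection. Let $I'$ be $I$ enlarged by $M\ell$ on both sides, and let $\bar x_j+r_j$ be the projection of $\bar x_j$ onto $I'$. If $I$ has a finite upper endpoint, denote by $g_n$ its distance from $x_n$. The downward correction is then at most $(\zeta_j-M\ell-g_{i(j)}/4)_+$. Since $x_+^2\le e^x$, independence bounds its second moment by
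\[
\ell^2e^{1/2-M}\,\E\exp\big(-g_{i(j)}/(4\ell)\big).
\]
The upward correction is treated in the same way. Each index $i$ arises from at most five values of $j$. Lemma \ref{lem:occ} with $\Lambda=4$ therefore gives
\[
\rho^2:=\tau^{-1}\sum_j\E r_j^2\le Ce^{-M}(\Ro+s^2N^{-3}).
\]
Fix an absolute constant $M$ such that $Ce^{-M}\le1/128$.

Let $r$ be piecewise linear on the fine grid, with value $r_j$ at $(j+1)\tau/2$ and value zero at all other nodes in $\R$. Then $\|r\|_T\le\tau\rho$ and $\|\dot r\|_\R^2\le8\rho^2$. Summation by parts and \eqref{gain} give $|[\dot{\bar y},\dot r]_\R|\le\Ro^{1/2}\rho$. The restriction $y_1$ of $\bar y+r$ to $[0,T]$ is a grid process of step $\tau/2$, and it satisfies the hypothesis of the theorem with $I'$ in place of $I$. Moreover,
\[
\|\dot y_1\|_T^2\le\|\dot y\|_T^2-\tfrac14\Ro+2\Ro^{1/2}\rho+8\rho^2\le\|\dot y\|_T^2-\tfrac18\Ro+16\rho^2\le\|\dot y\|_T^2+\tfrac18s^2N^{-3}.
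\]
Since $\Ro\le4\|\dot y\|_T^2$, we also have $\|y_1-y\|_T\le C\tau(\|\dot y\|_T+|s|)$.

\textbf{Step 3.} Iteration. Repeating Steps 1 and 2 produces grid processes $y_k$ of step $2^{-k}\tau$. The enlargements of the interval add up to less than $4M\ell$, and $\|\dot y_k\|_T^2\le\|\dot y\|_T^2+s^2N^{-3}$. Also $\|y_{k+1}-y_k\|_T\le C2^{-k}\tau(\|\dot y\|_T+|s|)$. For $e(0)=0$ we have $\E\sup_t|e(t)|^2\le2\|e\|_T\|\dot e\|_T$. Hence $y_k$ converges in $L^2(\Omega;C[0,T])$, and weakly in $L^2(\Omega;H^1(0,T))$, to an adapted process $\tilde y$. The norm bounds pass to the limit. The bound on the distance holds at every $t$ because $W$ and $\tilde y$ are continuous.
\end{proof}

We now apply Theorem \ref{thm:scalar} at each point of $\D$. This destroys spatial regularity, which the heat semigroup restores at a cost of order $\sqrt\tau$.

\begin{lemma}\label{lem:recover}
Let $p=0$, $\theta\ge0$ and $z\in\Z$. Let $y$ be an $H$-valued grid process such that
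\[
\En(z)+\|\dot y\|_T+\tau^{-1}\|y-z\|_T\le B,\qquad\max_{0\le n<N}|X_0+\sigma W(t_n)+y^{n+1}|_K\le1+\theta\quad\text{a.s.}
\]
Then there is a $(\theta+C\sqrt\tau)$-feasible $\tilde z\in\Z$ with
\[
J(\tilde z)\le J(z)+\tfrac\alpha2\big(\|\dot y\|_T^2-\|\dot z\|_T^2\big)+C_B\sqrt\tau .
\]
\end{lemma}

\begin{proof}
For a.e. $x\in\D$, apply Theorem \ref{thm:scalar} to $y(\cdot,x)$ with $s=\sigma(x)$ and $I=(1+\theta)[a,b]-X_0(x)$. The construction consists of averages, projections and a limit, so it is measurable in $x$. We obtain an adapted $H$-valued process $\tilde y$ with
\[
\sup_t|X_0+\sigma W(t)+\tilde y(t)|_K\le1+\theta+C\sqrt\tau\quad\text{a.s.},\qquad\|\dot{\tilde y}\|_T^2\le\|\dot y\|_T^2+C\tau^3 .
\]
The difference $e=\tilde y-z$ satisfies $\|e\|_T\le C_B\tau$ and $\E\|e(T)\|^2\le2\|e\|_T\|\dot e\|_T\le C_B\tau$.

Put $S=S_{\sqrt\tau}$ and $\tilde z=S\tilde y+(S\sigma-\sigma)\overline W$. The state of $\tilde z$ is
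\begin{equation}\label{statesplit}
S(X_0+\sigma W+\tilde y)+(X_0-SX_0)+(\sigma-S\sigma)(W-\overline W).
\end{equation}
Since $\|A(v-Sv)\|\le\sqrt\tau\|A^2v\|$ and $D(A)\subset L^\infty$, the last two terms are uniformly $O(\sqrt\tau)$. This proves the feasibility claim. By \eqref{smooth},
\[
\En(S\tilde y)\le\|\dot{\tilde y}\|_T^2+\|Az\|_T^2+\tau^{-1}\|e\|_T^2+\E\|A^{1/2}z(T)\|^2+\tau^{-1/2}\E\|e(T)\|^2 .
\]
Also $|S\tilde y-z|_*\le C_B\sqrt\tau$. These two bounds and \eqref{corr} give the estimate of $J(\tilde z)$.
\end{proof}

\subsection{Error estimates of the control problem}

The passage from the continuous problem to the discrete one is simpler, because the predicted state can follow the continuous state with a delay of one step.

\begin{lemma}\label{lem:down}
Let $z\in\Z$ be feasible with $\En(z)\le B$. Put $\kappa=\tau^{2/3}$, $y=S_\kappa L_\tau z$ and
\[
\bar z=P_hy+(P_hS_\kappa\sigma-\sigma_{h\tau})L_\tau\overline W .
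\]
Then $\bar z$ is $C(\eh+\kappa)$-feasible for the discrete problem, and
\begin{equation}\label{down}
J_{h\tau}(\bar z)\le J(z)-\tfrac\alpha4\|\dot z-\Pi_\tau\dot z\|_T^2+C_B(\eh+\eta_\tau).
\end{equation}
\end{lemma}

\begin{proof}
If $X$ is the state of $z$, the predicted state of $\bar z$ is
\[
\widehat X^{n+1}=P_hS_\kappa X(t_n)+(R_hX_0-P_hS_\kappa X_0)+(\sigma_{h\tau}-P_hS_\kappa\sigma)(W-\overline W)(t_n).
\]
By \eqref{Te} and \eqref{dataerr}, the two differences of data are $O(\eh+\kappa)$ in the norm $\|A_h\cdot\|$, and hence in $L^\infty$. With \eqref{Tb}, this gives the feasibility claim.

Let $l^2=\E\int_{T-\tau}^T\|\dot z\|^2dt$ and $e^2=\E\int_0^{T-\tau}\|\dot z-\Pi_\tau\dot z\|^2dt$. From $(1+\tau\lambda)\exp(-2\kappa\lambda)\le1$ and \eqref{smooth} we get
\begin{align*}
\|\dot y\|_T^2+\tau\|A^{1/2}\dot y\|_T^2&\le\|\dot z\|_T^2-e^2-l^2,\\
\tau\sum_{n=1}^N\E\|Ay^n\|^2&\le\|Az\|_T^2+\tau^2\kappa^{-2}\|\dot z\|_T^2,\\
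\E\|A^{1/2}y^N\|^2&\le\E\|A^{1/2}z(T)\|^2+\tau\kappa^{-1}l^2 .
\end{align*}
For small $\tau$ it follows that $\En_\tau(y)\le\En(z)-e^2-\frac34l^2+C_B\kappa$. By \eqref{Tc} and \eqref{Td}, $|P_hy-z|_*\le C_B(\eh+\kappa)+C\sqrt\tau\,l$. Young's inequality then gives $\Phi(P_hy)\le\Phi(z)+\frac\alpha8l^2+C_B(\eh+\kappa)$. Now \eqref{down} follows from \eqref{energy}, \eqref{corr}, Lemma \ref{lem:basic}(ii) and $\|\dot z-\Pi_\tau\dot z\|_T^2\le e^2+l^2$.
\end{proof}

\begin{theorem}\label{thm:value}
Assume \eqref{data} and either (M1) or (M2). For sufficiently small $h$ and $\tau$,
\begin{align}
|V(0)-V_{h\tau}(0)|&\le C(\tau^{1/2}+\eh),\label{val0}\\
\sup_{0\le p<1}|V(p)-V_{h\tau}(p)|&\le C\big((\tau|\ln\tau|)^{1/2}+\eh\big).\label{valp}
\end{align}
Moreover, every feasible discrete control with cost at most $V_{h\tau}(p)+\gamma$, $0\le\gamma\le1$, yields a control that satisfies \eqref{constraint} exactly. Its cost exceeds $V(p)+\gamma$ by at most the right-hand side of \eqref{valp}, or of \eqref{val0} if $p=0$.
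\end{theorem}

\begin{proof}
The processes $z^\circ$ show that $V(p)$ and $V_{h\tau}(p)$ are uniformly bounded. Hence so are the energies of all controls whose cost is within $1$ of the infimum. Lemmas \ref{lem:down} and \ref{lem:basic}(i), applied to a minimizing sequence, give
\begin{equation}\label{onesided}
V_{h\tau}(p)\le V(p)+C(\eh+\eta_\tau).
\end{equation}
Conversely, let $z$ be a feasible grid process with $J_{h\tau}(z)\le V_{h\tau}(p)+\gamma$, and put
\[
y=Q_hz+(Q_h\sigma_{h\tau}-\sigma)L_\tau\overline W\in\Z .
\]
By \eqref{Ta}, \eqref{Te} and \eqref{dataerr}, both $Q_h\sigma_{h\tau}-\sigma$ and $Q_hR_hX_0-X_0$ are $O(\eh+\tau)$ in $D(A)$. From \eqref{energy}, \eqref{Tc}, \eqref{Td}, \eqref{corr} and Lemma \ref{lem:basic}(ii) we obtain
\begin{equation}\label{up}
J(y)\le J_{h\tau}(z)+C(\eh+\eta_\tau).
\end{equation}
The functions $x_n=X_0+\sigma W(t_n)+y^{n+1}$ satisfy
\[
x_n=Q_h\widehat X^{n+1}+(X_0-Q_hR_hX_0)+(\sigma-Q_h\sigma_{h\tau})(W-\overline W)(t_n).
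\]
By \eqref{Tb}, $\max_n|x_n|_K\le1+C(\eh+\tau)$ with probability at least $1-p$.

If $p=0$, apply Lemma \ref{lem:recover} with both processes equal to $y$. It gives a $C(\eh+\sqrt\tau)$-feasible $\tilde z$ with $J(\tilde z)\le J(y)+C\sqrt\tau$.

For general $p$, take $\tilde z=y+\sigma r_\tau$ with $r_\tau$ from Lemma \ref{lem:clip}. Then $J(\tilde z)\le J(y)+C\tau$, and the state of $\tilde z$ is
\[
(X_0+\sigma L_\tau W+y)+\sigma(W-L_\tau W+r_\tau).
\]
The first term is the piecewise linear interpolant of $X_0,x_0,\dots,x_{N-1}$. Thus $\tilde z$ is $C(\eh+(\tau|\ln\tau|)^{1/2})$-feasible.

In both cases Lemma \ref{lem:basic}(i) turns $\tilde z$ into a feasible process. With \eqref{up} and \eqref{onesided}, this proves the last assertion. Letting $\gamma\to0$ gives \eqref{val0} and \eqref{valp}.
\end{proof}

For the rest of the paper $p=0$. We denote the solution of the SOCP by $(X^*,U^*)$, and the corresponding element of $\Z$ by $z^*$. Set
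\[
u=\dot z^*,\qquad\omega(s)=\|u-u(\cdot-s)\|_\R .
\]
The spatial part of the next lemma has a deterministic counterpart in \cite{CV}.

\begin{lemma}\label{lem:reg}
We have $\|A^{1/2}u\|_T+\|A^{3/2}z^*\|_T+\|A^{1/2}U^*\|_T<\infty$, and
\[
\|u-\Pi_\tau u\|_T\le C\tau^{1/4},\qquad\omega(s)\le Cs^{1/4}\quad(s>0).
\]
\end{lemma}

\begin{proof}
As in \eqref{statesplit}, the process $S_\kappa z^*+(S_\kappa\sigma-\sigma)\overline W$ is $C\kappa$-feasible. Also $|S_\kappa z^*-z^*|_*\le C\kappa$. Optimality, Lemma \ref{lem:basic}(i) and \eqref{corr} give $\En(z^*)-\En(S_\kappa z^*)\le C\kappa$ for small $\kappa$. Divide by $\kappa$ and let $\kappa\to0$. Monotone convergence in the eigenfunction expansion yields $\|A^{1/2}u\|_T^2+\|A^{3/2}z^*\|_T^2\le C$. The bound for $U^*$ follows from \eqref{param}.

Next apply Lemma \ref{lem:recover} with $z=z^*$, $y=L_\tau z^*$ and $\theta=0$. By optimality and Lemma \ref{lem:basic}(i),
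\[
\|u-\Pi_\tau u\|_T^2\le\|u\|_T^2-\|\dot y\|_T^2\le C\sqrt\tau .
\]
Taking differences of dyadic averages, we can therefore write $u=\sum_{k\ge0}u_k$, where $u_k$ is piecewise constant with step $2^{-k}T$ and $\|u_k\|_T\le C2^{-k/4}$. Since
\[
\|u_k-u_k(\cdot-s)\|_\R\le2\min\{1,(2^ks/T)^{1/2}\}\|u_k\|_T,
\]
summation over $k$ gives $\omega(s)\le Cs^{1/4}$.
\end{proof}

\begin{theorem}\label{thm:control}
Assume \eqref{data}, either (M1) or (M2), and $p=0$. For sufficiently small $h$ and $\tau$, problem \eqref{discrete} has a unique solution $(X^*_{h\tau},U^*_{h\tau})$, and
\[
\|U^*-U^*_{h\tau}\|_T+\|X^*-X^*_{h\tau}\|_T\le C\big(\tau^{1/4}+\eh^{1/2}\big).
\]
In case (M2) the right-hand side is $C(\tau^{1/4}+h)$.
\end{theorem}

\begin{proof}
The discrete feasible set is nonempty, closed and convex, and the cost is strongly convex in the control. This gives existence and uniqueness.

Apply Lemma \ref{lem:down} to $z^*$, and then Lemma \ref{lem:basic}(i). Let $(\bar X,\bar U)$ be the resulting feasible discrete pair. The variational inequality for the discrete minimizer, \eqref{down} and \eqref{val0} give
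\[
\|\bar X-X^*_{h\tau}\|_T^2+\alpha\|\bar U-U^*_{h\tau}\|_T^2\le2\big(V(0)-V_{h\tau}(0)\big)+C(\eh+\eta_\tau)\le C(\tau^{1/2}+\eh).
\]
By construction and \eqref{Tc}, $\|\bar X-X^*\|_T\le C(\tau^{1/2}+\eh)$. It remains to estimate $\bar U-U^*$.

Let $\kappa=\tau^{2/3}$ and $y=S_\kappa L_\tau z^*$, and let $y^+=y^{n+1}$ on $(t_n,t_{n+1})$. Up to terms of order $\tau^{1/2}+\eh$, the difference $\bar U-U^*$ equals
\[
P_h(\dot y-u)+A_hP_h(y^+-z^*)+(P_hu-u)+(A_hP_hz^*-Az^*).
\]
By Lemma \ref{lem:reg},
\begin{align*}
\|\dot y-u\|_T&\le\kappa^{1/2}\|A^{1/2}u\|_T+\|u-\Pi_\tau u\|_T+\omega(\tau)\le C\tau^{1/4},\\
\|A(y^+-z^*)\|_T&\le\kappa^{1/2}\|A^{3/2}z^*\|_T+\tau\kappa^{-1}\|u\|_T\le C\tau^{1/3}.
\end{align*}
With \eqref{Ta}, this bounds the first two terms. Interpolating \eqref{Ta} with \eqref{Tc} and \eqref{Te} gives
\[
\|P_hv-v\|+\|A_hP_hA^{-1}v-v\|\le C\eh^{1/2}\|A^{1/2}v\|.
\]
The last two terms are therefore $O(\eh^{1/2})$.
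\end{proof}

\section{Lower bounds}

We call the constraint \emph{binding} if the minimizer of \eqref{object}--\eqref{state} without constraint is not feasible. The idea of the next proof is as follows. If $u$ were smoother than Lemma \ref{lem:reg} states, then by Lemma \ref{lem:occ} the optimal state would rarely come within $\Lambda|\sigma|\sqrt\tau$ of the bounds. It could then be moved by that distance in a direction that lowers the cost.

\begin{theorem}\label{thm:lower}
Assume \eqref{data} and $p=0$. Let $\sigma$ have no zero in $\D$, and let the constraint be binding. The latter is automatic if $X_d$ is deterministic. Then there is $c>0$ such that, for all sufficiently small $\tau=T/N$,
\begin{equation}\label{lowU}
\|U^*-U_\tau\|_T\ge c\tau^{1/4}
\end{equation}
for every square integrable $H$-valued process $U_\tau$, adapted or not, that is constant on each interval $(t_n,t_{n+1})$. Under (M1) or (M2), for sufficiently small $h$ and $\tau$,
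\begin{equation}\label{lowV}
V(0)-V_{h\tau}(0)\ge c\tau^{1/2}-C\eh .
\end{equation}
\end{theorem}

\begin{proof}
Let $e_1>0$ be the first eigenfunction of $A$. The continuous function $\sigma$ has one sign, so $(\sigma,e_1)\ne0$. Without constraint, the problem splits into scalar linear-quadratic problems, one for each eigenfunction. If $X_d$ is deterministic, their optimal feedbacks are affine with deterministic coefficients. Then $(X(T),e_1)$ is a nondegenerate Gaussian variable, which is incompatible with $X(T)\le b$ a.s. So the constraint is binding in this case.

\textbf{Step 1.} A descent direction. For $\phi\in\Z$, Lemma \ref{lem:reg} allows us to write
\[
J'(z^*)\phi=\alpha[U^*,\dot\phi]+\alpha[A^{1/2}U^*,A^{1/2}\phi]+[X^*-X_d,\phi].
\]
Consider $\phi(t)=\chi\int_0^t\varrho\,ds$, with $\chi\in C_c^\infty(\D)$ and $\varrho$ real, bounded and progressively measurable. Suppose that $J'(z^*)$ vanishes on all such $\phi$. By density in $H^1_0(\D)$, it also vanishes when $\chi$ is an eigenfunction of $A$. Those processes span a dense subspace of $\Z$. Thus $z^*$ would be the unconstrained minimizer, contrary to the assumption. Since $|\sigma|$ has a positive lower bound on the support of $\chi$, rescaling gives a $\phi\in\Z$ with
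\[
|\phi(t,x)|\le|\sigma(x)|,\qquad J'(z^*)\phi=-c_0<0 .
\]

\textbf{Step 2.} A lower bound for $\omega$. Fix $\Lambda\ge1$ and put $z=z^*+\Lambda\sqrt\tau\,\phi$. Then
\begin{equation}\label{descent}
J(z)\le V(0)-c_0\Lambda\sqrt\tau+C\Lambda^2\tau .
\end{equation}
Let $y^*=L_\tau z^*$ and $\Ro=\int_\D\Ro(y^*(\cdot,x))\,dx$. The norm of $u$ on $(T-\tau,T)$ is at most $\omega(\tau)$, and $\Pi_\tau$ commutes with the shift by $\tau$. Hence $\Ro\le9\omega(\tau)^2\le C\sqrt\tau$.

Let $r^{n+1}$ be the correction that projects $X^*(t_n)+\Lambda\sqrt\tau\,\phi(t_n)$ pointwise onto $[a,b]$, and set $r^0=0$. Then $|r^{n+1}|\le\Lambda|\sigma|\sqrt\tau$, and $r^{n+1}$ vanishes wherever $X^*(t_n)$ is farther than $\Lambda|\sigma|\sqrt\tau$ from both bounds. Apply Lemma \ref{lem:occ} at a.e. $x$ to each finite bound, and integrate over $\D$. This gives
\[
\rho^2:=\tau^{-1}\sum_{n=1}^N\E\|r^n\|^2\le C_\Lambda(\Ro+\tau^3).
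\]
We have $\|r\|_T\le\tau\rho$ and $\|\dot r\|_T\le2\rho$. Summation by parts gives $|[\dot y^*,\dot r]|\le\Ro^{1/2}\rho$. The grid process $y=L_\tau z+r$ therefore satisfies
\[
\|\dot y\|_T^2\le\|\dot z\|_T^2+2\Ro^{1/2}\rho+C\Lambda\sqrt\tau\,\rho+4\rho^2\le\|\dot z\|_T^2+C_\Lambda(\Ro+\tau).
\]
If $\tau$ is small, depending on $\Lambda$, then $\rho\le1$ and $\Lambda\sqrt\tau\le1$. Lemma \ref{lem:recover} then applies to $z$ and $y$ with $\theta=0$ and with $B$ independent of $\Lambda$. Together with Lemma \ref{lem:basic}(i) and \eqref{descent}, it yields
\[
V(0)\le V(0)-c_0\Lambda\sqrt\tau+C_\Lambda(\Ro+\tau)+C_1\sqrt\tau,
\]
where $C_1$ does not depend on $\Lambda$. Choose $\Lambda$ with $c_0\Lambda\ge C_1+1$. Then $\Ro\ge c\sqrt\tau$, and so
\begin{equation}\label{lowomega}
\omega(\tau)\ge c_1\tau^{1/4}\quad\text{for all small }\tau=T/N .
\end{equation}

\textbf{Step 3.} Conclusion. Let $k\ge1$ be an integer. Since $\Pi_\tau u$ is piecewise constant,
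\[
\|\Pi_\tau u-(\Pi_\tau u)(\cdot-\tau/k)\|_\R=k^{-1/2}\|\Pi_\tau u-(\Pi_\tau u)(\cdot-\tau)\|_\R\le k^{-1/2}\omega(\tau).
\]
By \eqref{lowomega} and Lemma \ref{lem:reg},
\[
c_1k^{-1/4}\tau^{1/4}\le\omega(\tau/k)\le2\|u-\Pi_\tau u\|_T+Ck^{-1/2}\tau^{1/4}.
\]
A large fixed $k$ gives
\begin{equation}\label{lowu}
\|u-\Pi_\tau u\|_T\ge c\tau^{1/4}.
\end{equation}
The remaining part of $U^*=u+Az^*+F$ is smoother in time. Indeed, with $\kappa=\tau^{2/3}$,
\[
\|(I-\Pi_\tau)(Az^*+F)\|_T\le\kappa^{1/2}\|A^{3/2}z^*\|_T+\tau\kappa^{-1}\|u\|_T+C\tau^{1/2}\le C\tau^{1/3}.
\]
As $\Pi_\tau$ is the orthogonal projection onto the piecewise constant processes, \eqref{lowU} follows. Finally, \eqref{down} and Lemma \ref{lem:basic}(i) give
\[
V_{h\tau}(0)\le V(0)-\tfrac\alpha4\|u-\Pi_\tau u\|_T^2+C(\eh+\eta_\tau).
\]
Now \eqref{lowV} follows from \eqref{lowu} and $\eta_\tau=o(\tau^{1/2})$.
\end{proof}

\begin{remark}
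Under the assumptions of Theorem \ref{thm:lower}, if $\eh=o(\tau^{1/2})$, then
\[
\|U^*-U^*_{h\tau}\|_T\asymp\tau^{1/4},\qquad V(0)-V_{h\tau}(0)\asymp\tau^{1/2}.
\]
For example, take $\D=(0,1)$, $X_0=0$ and $\sigma=\beta\sin(\pi x)$ with $\beta\neq0$, the noise coefficient of the first experiment in \cite{WSL}. Then these orders hold for every deterministic target and every choice of the bounds. Smoother data do not improve them.
\end{remark}

\section{Conclusion}

The implicit Euler finite element scheme converges under almost sure pointwise bounds when the bounds are imposed on the predicted state. Under \eqref{data}, its temporal order is $1/4$ for the control and $1/2$ for the optimal cost. Both orders are exact whenever the constraint is binding and the noise coefficient has no interior zero. Under a joint chance constraint, the optimal cost converges with the same order up to a logarithm, uniformly in the risk level.

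We have not shown that the spatial orders or the order for the state are sharp. For fixed $p>0$ we have proved neither a lower bound nor convergence of the controls themselves. The proofs use that the noise is additive and that the control acts on the whole domain, so multiplicative noise and localized controls are not covered.

\begin{thebibliography}{99}
\bibitem{DP} T. Dunst, A. Prohl, The forward-backward stochastic heat equation: numerical analysis and simulation, SIAM J. Sci. Comput. 38 (2016), A2725--A2755.
\bibitem{PW1} A. Prohl, Y. Wang, Strong rates of convergence for a space-time discretization of the backward stochastic heat equation, and of a linear-quadratic control problem for the stochastic heat equation, ESAIM Control Optim. Calc. Var. 27 (2021).
\bibitem{PW2} A. Prohl, Y. Wang, Numerical methods for optimal control problems with SPDEs, arXiv:2411.11239.
\bibitem{WSL} Q. Wang, W. Shen, W. Liu, Optimal error estimates of the stochastic parabolic optimal control problem with integral state constraint, arXiv:2412.18173.
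\bibitem{DH} K. Deckelnick, M. Hinze, Variational discretization of parabolic control problems in the presence of pointwise state constraints, J. Comput. Math. 29 (2011), 1--15.
\bibitem{GH} W. Gong, M. Hinze, Error estimates for parabolic optimal control problems with control and state constraints, Comput. Optim. Appl. 56 (2013), 131--151.
\bibitem{CV} C. Christof, B. Vexler, New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints, ESAIM Control Optim. Calc. Var. 27 (2021).
\bibitem{LL} J.-M. Lasry, P.-L. Lions, Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints, Math. Ann. 283 (1989), 583--630.
\bibitem{DE} T. De Angelis, E. Ekstr\"om, A class of stochastic control problems with state constraints, arXiv:2603.04880.
\bibitem{LT} M. Lise, N. Touzi, Singular backward SDEs for optimal control with state constraints, arXiv:2609.31487.
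\bibitem{Sch} N. Schmid, J. Miller, T. Zeller, M. Fochesato, T. Sutter, J. Lygeros, Joint chance constrained safe-optimal control, arXiv:2606.30829.
\bibitem{Kr} N. V. Krylov, Approximating value functions for controlled degenerate diffusion processes by using piece-wise constant policies, Electron. J. Probab. 4 (1999), no. 2.
\bibitem{JPR} E. R. Jakobsen, A. Picarelli, C. Reisinger, Improved order 1/4 convergence for piecewise constant policy approximation of stochastic control problems, arXiv:1901.01193.
\bibitem{BGK} M. Broadie, P. Glasserman, S. Kou, A continuity correction for discrete barrier options, Math. Finance 7 (1997), 325--349.
\bibitem{GM} E. Gobet, S. Menozzi, Stopped diffusion processes: boundary corrections and overshoot, Stochastic Process. Appl. 120 (2010), 130--162.
\bibitem{GT} E. Gobet, E. Temam, Discrete time hedging errors for options with irregular payoffs, Finance Stoch. 5 (2001), 357--367.
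\bibitem{Th} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems, 2nd ed., Springer, 2006.
\bibitem{SW} A. H. Schatz, L. B. Wahlbin, On the quasi-optimality in $L_\infty$ of the $\mathring H^1$-projection into finite element spaces, Math. Comp. 38 (1982), 1--22.
\end{thebibliography}

\end{document}
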